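# Bilevel Decomposition with Bounded Penalty Parameters

Claude

*Autonomous unpublished manuscript*

Inexact penalty decomposition replaces a multidisciplinary design optimization (MDO) problem by a family of master problems, and recovers its solution by sending a penalty parameter $\gamma$ to infinity. We ask whether the master problems for bounded $\gamma$ already determine the solution. For convex problems they do. The master objectives for any infinite set of penalty parameters bounded away from zero determine the optimal global variables, without smoothness assumptions or constraint qualifications. No finite set does so if the number of disciplines is unrestricted.

We then consider $n$ global variables and arbitrarily many convex $L$-Lipschitz disciplines. Suppose that a deterministic method sees $K$ master objectives with $\gamma\le\bar\gamma$, each on all of $\mathbb R^n$ and with relative error $\delta\in(0,1/e]$. We show that its best worst-case optimality gap per discipline is, up to absolute constants,
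$$\frac{L^2}{\bar\gamma}\,\min\Big\{1,\ \frac nK+\frac n{\log(1/\delta)}\Big\}.$$
These results concern information: we do not count function evaluations.

**Key words.** Decomposition algorithms, penalty functions, Moreau envelope, unique continuation, extrapolation, information-based complexity.

## 1 Introduction

In an MDO problem, several engineering disciplines are coupled through a few global variables. A bilevel decomposition algorithm sends a target value of these variables to the disciplines. Each discipline solves a subproblem, and a master problem minimizes the sum of the optimal values over the target.

DeMiguel and Murray [5] proposed two such algorithms. Inexact Penalty Decomposition (IPD) charges each discipline a quadratic penalty, with weight $\gamma$, for missing the target. Exact Penalty Decomposition (EPD) uses an $\ell_1$ penalty smoothed by a barrier with weight $\mu$. Near a nondegenerate minimizer, both converge superlinearly for each fixed parameter. The master minimizer is biased, however, so the algorithms let $\gamma\to\infty$ or $\mu\to0$. The recent method of Lou et al. [11] also relies on a vanishing parameter. Progressive hedging [16] keeps its penalty fixed, but sends a separate multiplier to each discipline.

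In this paper, we ask whether the limit supplies any information that the master did not already have. *Do the master objectives for bounded $\gamma$ determine the MDO minimizer?* The question is relevant whenever a coordinator broadcasts one message and sees only the sum of the replies. This happens, for instance, in proximal federated learning with aggregated updates, whose bias is described in [14].

We give two answers. The first is that, for convex problems, any strictly increasing sequence of penalty parameters suffices, even a bounded one (Theorem 4.4). A similar statement holds for EPD (Theorem 4.5). The reason is that a subproblem optimal-value function, which need not be twice differentiable in the parameter, becomes analytic in it after Gaussian averaging over the target.

The second answer is quantitative. For convex $L$-Lipschitz disciplines, the master minimizer has an optimality gap of at most $L^2/(4\gamma)$ per discipline [19]. Theorem 5.7 shows that $K$ master objectives with relative error $\delta$ reduce the worst-case gap by a factor of order $\max\{1,\ell/n\}$, where $\ell=\min\{K,\log(1/\delta)\}$. No deterministic method does better uniformly in the number of disciplines.

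The closest work in optimization is of two kinds. A single convex function is determined by one of its Moreau envelopes (see [2, Lemma 2.12]), but this says nothing about sums of envelopes. Extrapolation in a penalty or smoothing parameter goes back to Fiacco and McCormick [7], and Bach [1] applied it to polyhedral functions. Those results need a smooth trajectory with a fixed active set, and they are asymptotic in the parameter. We need neither a smooth trajectory nor a large parameter.

Our methods draw on other fields. For $n=1$ and Lipschitz disciplines, the second derivative of the master objective is a projection of a planar measure. Uniqueness then comes down to the Fourier argument of Rényi [15] and of Smith, Solmon and Wagner [18]. Our counterexamples adapt the switching components [8] and invisible high-frequency functions [10] of tomography. Hanges and Treves [9] proved microlocal analyticity for $C^2$ solutions of analytic first order equations, which is a local, smooth counterpart of our Proposition 4.2. Our change of variables is the one behind the Steiner formulas in [3]. The upper bound combines a Jackson-type kernel, in the spirit of [12], with extrapolation of analytic functions, as in [4]. To our knowledge, the question and the theorems below are new.

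Section 2 states the problem and Section 3 recalls the two algorithms. Section 4 treats infinitely many parameter values and Section 5 finitely many. Section 6 concludes, and Appendix A contains a Fourier estimate.

## 2 Problem Statement

As in [5], we consider the quasi-separable MDO problem
$$\min_{x,y_1,\dots,y_N}\ \sum_{i=1}^N F_i(x,y_i)\quad\text{s.t.}\quad c_i(x,y_i)\ge0,\quad i=1:N, \tag{1}$$
with global variables $x\in\mathbb R^n$ and local variables $y_i$. The *value function* of discipline $i$ and the *reduced objective* are
$$v_i(x)=\inf_{y_i}\{F_i(x,y_i):c_i(x,y_i)\ge0\},\qquad V=\sum_{i=1}^Nv_i .$$
The optimal global variables are the minimizers of $V$.

We call problem (1) *convex* if every $v_i$ is closed, proper and convex. The value $+\infty$ is allowed, so subproblems may be infeasible at a fixed $x$. In our examples we specify a discipline by giving $v_i$.

We write $|\cdot|$ for the Euclidean norm and $\hat\nu(\xi)=\int e^{-i\langle\xi,a\rangle}d\nu(a)$ for the Fourier transform.

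## 3 Decomposition Algorithms

### 3.1 Penalty Decomposition

The IPD master objective is
$$F^*(\gamma,z)=\sum_{i=1}^N\min_x\{v_i(x)+\gamma|x-z|^2\}.$$
The EPD master objective, for a fixed $\gamma$, is
$$\sum_{i=1}^N\ \min_{x+s-s'=z}\Big\{v_i(x)+\sum_{j=1}^n\big[\gamma(s_j+s_j')-\mu\log s_j-\mu\log s_j'\big]\Big\}.$$

Both are built from functions of the form
$$u(t,z)=\min_d\{v(z-td)+t\phi(d)\},\qquad t>0. \tag{2}$$
For IPD, $t=1/(2\gamma)$ and $\phi(d)=|d|^2/2$. For EPD, $t=\mu$ and
$$\phi(d)=\min_{s-s'=d}\ \sum_j\big[\gamma(s_j+s_j')-\log s_j-\log s_j'\big],$$
and the subproblem value is $u(t,z)-2nt\log t$. The conjugate of this $\phi$ is $-2n-\sum_j\log(\gamma^2-p_j^2)$ on $(-\gamma,\gamma)^n$. Hence $\phi$ is finite and smooth, its Hessian is positive definite, and $\phi(d)/\|d\|_1\to\gamma$ as $|d|\to\infty$.

For IPD, $u(t,\cdot)$ is the Moreau envelope $e_tv$, and we set $e_0v=v$. The following facts are standard for closed proper convex $v$; see [17].

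- The envelope is $C^1$ in $(t,z)$ for $t>0$. If $d$ is the minimizer in (2), then $\nabla e_tv=d$ and $\partial_te_tv=-|d|^2/2$.
- The envelope increases to $v$ as $t\downarrow0$.
- If $v$ is $L$-Lipschitz, then so is $e_tv$, and $0\le v-e_tv\le tL^2/2$.

We shall also translate and tilt disciplines. For $v^{a,q}(x)=v(x+a)-\langle q,x\rangle$, completing the square gives
$$e_tv^{a,q}(z)=e_tv(z+a+tq)-\langle q,z\rangle-\tfrac t2|q|^2 . \tag{3}$$

### 3.2 Two Difficulties

Extrapolation in $t$ at a fixed target cannot recover $V$. Compare a problem with four disciplines $|x-\frac12|$ and a problem with disciplines $|x-1|,|x|,|x|,|x|$. Both master objectives equal $1/(2t)$ at $z=0$ for all $t\ge1$. Yet $V(0)$ is $2$ in the first problem and $1$ in the second.

Convexity cannot simply be dropped either. Let one discipline be $\bar\gamma(1-x^2)$ on $[-1,1]$ and $+\infty$ elsewhere, and let another be its restriction to $\{-1,1\}$. They have the same subproblem values for all $\gamma\le\bar\gamma$. After adding the discipline $2\bar\gamma x^2$, the first problem has minimizer $0$ and the second has minimizers $\pm1$.

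## 4 Infinitely Many Parameter Values

In this section, we show that convex master objectives have a unique continuation in the parameter. We first describe the effect of changing the parameter, and then average over the targets. The results are collected in Section 4.5.

### 4.1 Notation and Assumptions

Let $v$ be closed, proper and convex. For EPD we also assume the following.

**(E)** The function $v+\gamma'\|\cdot\|_1$ is bounded below for some $\gamma'\in[0,\gamma)$.

This holds for all large $\gamma$, because $v$ has an affine minorant.

The objective in (2) is then closed, strictly convex and coercive. Its unique minimizer $d(t,z)$ is characterized by
$$\nabla\phi(d)\in\partial v(z-td). \tag{4}$$
We fix $t_0>0$ and write $d(z)=d(t_0,z)$ and $\tau=t-t_0$. The Jacobian of $d$ is denoted by $d'(z)$.

### 4.2 Changing the Parameter

**Lemma 4.1** *Under the assumptions of Section 4.1:*

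1. *The map $d$ is locally Lipschitz, and $|d(z)|\le C(1+|z|)$ for some $C$.*
2. *For almost every $z$ and all complex $\tau$, we have $|\det(I+\tau d'(z))|\le(1+|\tau|/t_0)^n$.*
3. *For $t>0$ and $T(z)=z+\tau d(z)$,*
$$d(t,T(z))=d(z),\qquad u(t,T(z))=u(t_0,z)+\tau\phi(d(z)).$$
*Moreover, for every integrable function $\Psi$,*
$$\int\Psi(z)\,dz=\int\Psi(T(z))\det(I+\tau d'(z))\,dz. \tag{5}$$

**Proof:** Fix $x_0\in\operatorname{dom}v$. By optimality,
$$v(z-t_0d)+t_0\phi(d)\le v(x_0)+t_0\phi((z-x_0)/t_0).$$
The growth bound follows by using an affine minorant of $v$ for IPD, and (E) for EPD.

Let $d_1=d(z_1)$ and $d_2=d(z_2)$. By (4) and the monotonicity of $\partial v$,
$$\langle\nabla\phi(d_1)-\nabla\phi(d_2),\ z_1-z_2-t_0(d_1-d_2)\rangle\ge0. \tag{6}$$
On bounded sets, $\nabla\phi$ is Lipschitz and strongly monotone. Thus (6) shows that $d$ is locally Lipschitz, which completes Part 1.

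At a point where $d$ is differentiable, put $A=d'(z)$ and $G=\nabla^2\phi(d(z))\succ0$. Then (6) gives $\langle GAh,(I-t_0A)h\rangle\ge0$ for all real $h$. Apply this to the real and imaginary parts of an eigenvector of $A$ and add. We find that every eigenvalue $\lambda$ of $A$ satisfies $t_0|\lambda|^2\le\operatorname{Re}\lambda$. In particular $|\lambda|\le1/t_0$, which proves Part 2. Also, the real eigenvalues lie in $[0,1/t_0]$, so $\det(I+\tau A)>0$ for real $\tau>-t_0$.

For Part 3, note that $T(z)-td(z)=z-t_0d(z)$. Hence $d(z)$ satisfies (4) at $(t,T(z))$, and the two identities follow. Exchanging the roles of $t$ and $t_0$ shows that $T$ is a bijection. Then (5) is the area formula for an injective locally Lipschitz map [6]. ■

### 4.3 Averaging over the Targets

**Proposition 4.2** *Under the assumptions of Section 4.1, for each $\bar z\in\mathbb R^n$ the function*
$$g(t)=\int u(t,z)\,e^{-|z-\bar z|^2}dz$$
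*is real analytic on $(0,\infty)$.*

**Proof:** For $\zeta\in\mathbb C^n$, write $\zeta^2=\sum_j\zeta_j^2$. By Lemma 4.1,
$$g(t_0+\tau)=\int\big[u(t_0,z)+\tau\phi(d(z))\big]\,e^{-(z-\bar z+\tau d(z))^2}\det(I+\tau d'(z))\,dz .$$
The integrand is an entire function of $\tau$.

For complex $\tau$ with $|\tau|\le1/(8C)$, we have $|\tau d(z)|\le(1+|z|)/8$. Therefore
$$\operatorname{Re}\,(z-\bar z+\tau d(z))^2\ge\tfrac12|z-\bar z|^2-3|\tau d(z)|^2\ge\tfrac14|z|^2-C'.$$
The bracket in the integrand grows at most quadratically in $z$, and the determinant is bounded. The integrand is thus dominated uniformly in $\tau$, and the integral is holomorphic near $\tau=0$. ■

### 4.4 Finite Sets of Parameters

**Proposition 4.3** *For every finite set of penalty parameters, there are two smooth, strictly convex problems that have the same IPD master objectives on that set and different minimizers.*

**Proof:** Let $t_1,\dots,t_K$ be the corresponding values of $t$. By enlarging the set, we may assume $K\ge3$. First let $n=1$. For $S\subset\{1,\dots,K\}$, define
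$$v_S(x)=\exp\Big(x-\sum_{k\in S}t_k\Big)-|S|\,x .$$
One problem consists of the $v_S$ with $|S|$ even, and the other of those with $|S|$ odd. By (3),
$$e_tv_S(z)=(e_t\exp)\Big(z+\sum_{k\in S}(t-t_k)\Big)-|S|z-\tfrac t2|S|^2 .$$

Multiply by $(-1)^{|S|}$ and sum over $S$. The last two terms cancel because $K\ge3$. For $t=t_k$ the first terms cancel too, by pairing $S$ with $S\cup\{k\}$ for $k\notin S$. Hence the master objectives agree.

The reduced objectives are $A_\pm e^x-bx$, with a common $b>0$ and $A_+-A_-=\prod_k(1-e^{-t_k})\ne0$. Their minimizers $\log(b/A_\pm)$ differ. For $n>1$, add $x_2^2+\dots+x_n^2$ to every discipline. ■

### 4.5 Summary

In the next two theorems, the two problems share $n$ but may have different numbers of disciplines.

**Theorem 4.4** *Let $\Gamma\subset[\gamma_0,\infty)$, where $\gamma_0>0$. The following are equivalent.*

1. *The set $\Gamma$ is infinite.*
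2. *Any two convex problems whose IPD master objectives agree on $\mathbb R^n$ for every $\gamma\in\Gamma$ have the same reduced objective.*

*If $\Gamma$ is infinite and bounded, then two such problems have the same master objective for every $\gamma>0$.*

**Proof:** Proposition 4.3 shows that 2 implies 1. Suppose that $\Gamma$ is infinite. If it is unbounded, let $\gamma\to\infty$ in $\Gamma$ and use $e_tv_i\uparrow v_i$.

If it is bounded, let $\Phi(t,z)$ be the difference of the two master objectives. By Proposition 4.2, the function
$$t\mapsto\int\Phi(t,z)e^{-|z-\bar z|^2}dz$$
is analytic on $(0,\infty)$ for each $\bar z$. Its zeros accumulate in $(0,\infty)$, so it vanishes identically. Thus, for every $t$, the two-sided Laplace transform of $\Phi(t,z)e^{-|z|^2}$ is zero. Since $\Phi(t,\cdot)$ is continuous, it is zero. Now let $t\downarrow0$. ■

**Theorem 4.5** *Fix $\gamma$, and consider two convex problems whose value functions satisfy (E). Suppose that their EPD master objectives agree on $\mathbb R^n$ for an infinite bounded set of barrier parameters. Then they have the same barrier-free master objective*
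$$\sum_i\min_x\{v_i(x)+\gamma\|x-z\|_1\}.$$

**Proof:** The terms $2nt\log t$ are analytic for $t>0$ and vanish as $t\downarrow0$. Either the given parameters accumulate at $0$, or the preceding argument shows that the master objectives agree for all $t>0$. It therefore suffices to show that $u(t,z)\to m(\gamma)$ as $t\downarrow0$, where
$$m(\beta)=\inf_x\{v(x)+\beta\|x-z\|_1\}.$$

Since $t\phi(d/t)\to\gamma\|d\|_1$, the upper limit of $u(t,z)$ is at most $m(\gamma)$. For $\gamma'<\beta<\gamma$, we have $\phi\ge\beta\|\cdot\|_1-C_\beta$, so the lower limit is at least $m(\beta)$. Finally, $m$ is concave and finite on $(\gamma',\infty)$, and hence continuous at $\gamma$. ■

## 5 Finitely Many Parameter Values

We now determine how much can be recovered from finitely many inaccurate IPD master objectives. We state the model, give an algorithm, and prove matching upper and lower bounds.

### 5.1 Formulation

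Fix $n,K\ge1$, $L,\bar\gamma>0$ and $\delta\in(0,1/e]$. A problem is *admissible* if all its value functions are convex and $L$-Lipschitz on $\mathbb R^n$, and $f=V/N$ has a minimizer. The number $N$ is arbitrary and is not disclosed.

A *method* is a deterministic rule that chooses $\gamma_1,\dots,\gamma_K\in(0,\bar\gamma]$, possibly adaptively. After choosing $\gamma_k$, it receives a continuous function $\tilde F_k$ such that
$$\sup_{z\in\mathbb R^n}\Big|\tilde F_k(z)-\frac1NF^*(\gamma_k,z)\Big|\le\delta\,\frac{L^2}{2\bar\gamma}.$$
It then returns a point $x^\circ$. Let $\mathcal E$ be the infimum, over all methods, of the supremum of $f(x^\circ)-\min f$ over admissible problems and answers. Put
$$\ell=\min\{K,\log(1/\delta)\}.$$

With $t_*=1/(2\bar\gamma)$, the substitution $v\mapsto v(Lt_*\,\cdot)/(L^2t_*)$ reduces the analysis to the case $L=1$, $t_k\ge1$, with error $\delta$. We use these units until Section 5.5.

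### 5.2 Algorithm Statement

For $\Omega>0$, let $B$ be the real even function with $\int B^2=1$ whose Fourier transform is a positive multiple of $(1-4|\xi|^2/\Omega^2)_+$. Plancherel's theorem and integration in polar coordinates give
$$\int|z|^2B(z)^2dz=\frac{2n(n+4)}{\Omega^2}\le\frac{10n^2}{\Omega^2}. \tag{7}$$
The algorithm, stated in Figure 1, averages over the targets before it extrapolates.

> **Initialization:** Given $K\ge10n$, set $\Omega=K/36$, and for $k=1:K$ set
> $$t_k=1+\frac{k-1}K,\qquad \alpha_k=\prod_{j\ne k}\frac{t_j}{t_j-t_k}.$$
> 1. **Query:** obtain $\tilde F_k$ for $k=1:K$.
> 2. **Average and extrapolate:** form $f^\circ=\sum_k\alpha_k\,(\tilde F_k*B^2)$.
> 3. **Minimize:** return $x^\circ$ with $f^\circ(x^\circ)\le\inf f^\circ+n/K$.

*Figure 1: Extrapolated decomposition*

### 5.3 Upper Bound

**Lemma 5.1** *Let $v$ be convex and $1$-Lipschitz, and let $x\in\mathbb R^n$. Then $g(t)=(e_tv*B^2)(x)$, $t\ge0$, extends to an entire function. For every $R>0$,*
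$$|g'(t)|\le\tfrac12\,(4+4R)^n\,e^{2\Omega R}\qquad\text{whenever }|t-1|\le R.$$

**Proof:** We may take $x=0$. For $t>0$ we have $g'(t)=-\frac12\int|d(t,z)|^2B(z)^2dz$. Lemma 4.1 with $t_0=1$ turns this into
$$g'(1+\tau)=-\frac12\int|d(z)|^2\,B(z+\tau d(z))^2\det(I+\tau d'(z))\,dz, \tag{8}$$
where $|d(z)|\le1$.

The function $B$ is entire. Let $\mathbb B_R$ be the ball of radius $R$ in $\mathbb C^n$. By the sub-mean-value inequality,
$$\sup_{\zeta\in\mathbb B_R}|B(z+\zeta)|^2\le\frac1{\operatorname{vol}\mathbb B_R}\int_{\mathbb B_{2R}}|B(z+\zeta)|^2d\zeta .$$
Since $\hat B$ is supported in $|\xi|\le\Omega/2$, Plancherel's theorem gives $\int|B(z+\zeta)|^2dz\le e^{\Omega|\operatorname{Im}\zeta|}$. Consequently,
$$\int\sup_{\zeta\in\mathbb B_R}|B(z+\zeta)|^2dz\le4^ne^{2\Omega R}.$$
The determinant in (8) is at most $(1+R)^n$ in modulus for $|\tau|\le R$. Thus (8) defines an entire function with the stated bound. Its primitive agrees with $g$ for $t>0$, and at $t=0$ by continuity. ■

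**Proposition 5.2** *For $K\ge10n$, the function $f^\circ$ in Figure 1 satisfies*
$$\sup_x|f^\circ(x)-f(x)|\le\frac{115\,n}K+(4e)^K\delta .$$

**Proof:** Fix $x$, and let $g$ be the average over the disciplines of the functions in Lemma 5.1. By (7),
$$|g(0)-f(x)|\le\sqrt{10}\,n/\Omega\le114\,n/K.$$

The $\alpha_k$ are the Lagrange weights for evaluation at $0$, and $t_k\le2$. Hence
$$\Big|g(0)-\sum_k\alpha_kg(t_k)\Big|\le\frac{2^K}{K!}\max_{[0,2]}|g^{(K)}| .$$
Apply Cauchy's estimate to $g'$ on circles of radius $8$, and Lemma 5.1 with $R=9$. The right-hand side is then at most
$$\frac4K\,4^{-K}\,40^n\,e^{K/2}\le\frac4K\,e^{-K/2}\le\frac1K .$$

Finally, the errors in the answers contribute at most $\delta\sum_k|\alpha_k|$, and
$$\sum_k|\alpha_k|\le\sum_k\frac{(2K)^{K-1}}{(k-1)!\,(K-k)!}=\frac{(4K)^{K-1}}{(K-1)!}\le(4e)^K. \qquad■$$

### 5.4 Lower Bound

We construct two problems that have different minimizers but nearly the same master objectives. Their disciplines are translates and tilts $v^{a,q}$ of one function $v$, together with a common discipline. By (3), the master objective depends on $a$ only through $a+tq$. We therefore look for a signed measure in $(a,q)$ whose image under $a+tq$ is negligible at $t=t_k$, but not at $t=0$.

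For a finite signed measure $\nu$, write $\|\nu\|$ for its total variation and $\|\nu\|_*=\int(1+|a|)\,d|\nu|(a)$. Both norms are submultiplicative under convolution. We identify integrable functions with measures. The following lemma is proved in Appendix A.

**Lemma 5.3** *There is an absolute constant $C_0\ge1$ with the following property. For each $n$ there is a function $\chi$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$, such that for all $\Omega\ge n$ and $j\ge1$ the functions*
$$\chi(\xi/\Omega)\qquad\text{and}\qquad|\xi|^{-2j}\big(1-\chi(\xi/\Omega)\big)$$
*are the Fourier transforms of real functions $\kappa$ and $\kappa_j$ satisfying*
$$\|\kappa\|_*\le C_0^n,\qquad\|\kappa_j\|_*\le C_0^n(2/\Omega)^{2j}.$$

#### 5.4.1 A measure without low frequencies

The next lemma is the source of the factor $n$. It gives a measure with no frequencies below $\Omega$ that is detected by a convex function at the length scale $n/\Omega$.

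**Lemma 5.4** *There are absolute constants $\eta,c_0\in(0,1)$ such that the following holds for all $\Omega\ge n$ and $w=\eta n/\Omega$. There exist a signed measure $\nu$ on $\{|a|\le w\}$ with $\|\nu\|=1$, and a smooth convex function $v$ with $|\nabla v|\le2$ and $\nabla^2v\preceq(2/w)I$, such that $\rho_0=\nu-\nu*\kappa$ satisfies*
$$1\le\|\rho_0\|\le2,\qquad\Big|\int\nabla v\,d\rho_0\Big|\ge c_0 .$$

**Proof:** Let $\{a_j\}$ be a maximal subset of the ball $|a|\le w$ with pairwise distances at least $w/5$. By a volume comparison, it has at least $5^n$ points. The polynomials of degree at most $n$ form a space of dimension $\binom{2n}n<5^n$. Hence some measure $\nu$ on $\{a_j\}$, with weights $\nu_j$ and $\sum_j|\nu_j|=1$, annihilates them all.

Let $\beta(x)=2c_0x_1\theta(|x|^2)$, where $\theta$ is a fixed smooth function with $\theta(0)=1$ that vanishes on $[1/100,\infty)$. For a small absolute constant $c_0$, the operator norm of $\nabla^2\beta$ is at most $1/4$. Put $H(x)=\sqrt{w^2+|x|^2}$ and
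$$v(x)=H(x)\pm w\sum_j\operatorname{sign}(\nu_j)\,\beta\Big(\frac{x-a_j}w\Big).$$
The terms of the sum live on disjoint open balls contained in $|x|\le1.1w$. On that set $\nabla^2H\succeq I/(4w)$, and everywhere $|\nabla H|\le1$ and $0\prec\nabla^2H\preceq I/w$. So $v$ is convex and satisfies the stated bounds. Since $\int\partial_1v\,d\nu=\int\partial_1H\,d\nu\pm2c_0$, one choice of sign gives $|\int\nabla v\,d\nu|\ge2c_0$.

We use Bernstein's inequality [13]: if $h\in L^1$ and $\hat h$ is supported in $|\xi|\le\sigma$, then every derivative of $h$ in a unit direction has $L^1$ norm at most $\sigma\|h\|$. Expand $\kappa(x-a)$ in $a$ to degree $n$. The Taylor polynomial is annihilated by $\nu$, so
$$\|\nu*\kappa\|\le\frac{(2\Omega w)^{n+1}}{(n+1)!}\,C_0^n\le(2e\eta)^{n+1}C_0^n .$$
This is at most $c_0/2$ for a small absolute constant $\eta$. Both claims follow, because $|\nabla v|\le2$ and the measures $\nu$ and $\nu*\kappa$ are mutually singular. ■

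#### 5.4.2 Introducing the tilts

Let $M=\max\{n,\lceil\ell\rceil\}$ and $\Omega=\Lambda M$, where $\Lambda\ge24$ is an absolute constant chosen below. Take $w,\nu,v,\rho_0$ from Lemma 5.4, and put $\Theta_j=\nu*\kappa_j$. Then $\hat\rho_0$ and $\hat\Theta_j$ vanish for $|\xi|\le\Omega$, and
$$\hat\Theta_j=|\xi|^{-2j}\hat\rho_0,\qquad\|\Theta_j\|_*\le2C_0^n(2/\Omega)^{2j}.$$

Let $\psi$ be the probability density proportional to $(1-|q|^2)_+^m$, with $m=4M$. Put $\psi_j=(-\Delta)^j\psi$ for $j<2M$. The normalizing constant of $\psi$, multiplied by the volume of the unit ball, is at most $2^n(4/3)^m$. Expand $(1-|q|^2)^m$ and use $\Delta|q|^{2i}=2i(2i+n-2)|q|^{2i-2}$. Since $n\le m$, this gives
$$\|\psi_j\|\le2^n(4/3)^m\,2^m(3m)^{2j}\le6^{4M}(12M)^{2j}.$$
Thus $\|\Theta_j\|_*\|\psi_j\|\le2C_0^M6^{4M}(24/\Lambda)^{2j}$. We can therefore fix an absolute constant $\Lambda$ such that
$$8^M\sum_{j=M}^{2M-1}\|\Theta_j\|_*\|\psi_j\|\le\tfrac18e^{-M}. \tag{9}$$

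Define the positive measure
$$\pi_0=|\rho_0|\otimes\psi+8^M\sum_{j=M}^{2M-1}|\Theta_j|\otimes|\psi_j| .$$
It is supported in $|q|\le1$, is invariant under $q\mapsto-q$, and has finite first moments. Its mass $Z$ lies in $[1,3]$. It does not depend on the parameters $t_k$.

**Lemma 5.5** *For any $t_1,\dots,t_K\ge1$, there is a signed measure $\rho$ with $|\rho|\le\pi_0$, invariant under $q\mapsto-q$, such that for all $x$, $z$ and $k$,*
$$\int v^{a,q}(x)\,d\rho=\int v(x+a)\,d\rho_0(a),\qquad\Big|\int e_{t_k}v^{a,q}(z)\,d\rho\Big|\le\frac\delta4 .$$
*Moreover, $\rho$ has total mass zero.*

**Proof:** Given a polynomial $Q(U)=1+\sum_{j=M}^{2M-1}b_jU^j$ with $|b_j|\le8^M$, set
$$\rho=\rho_0\otimes\psi+\sum_{j=M}^{2M-1}b_j\,\Theta_j\otimes\psi_j .$$
Then $|\rho|\le\pi_0$ and $\rho$ is symmetric in $q$. Its $q$-marginal is zero, because $\rho_0$ and the $\Theta_j$ have mass zero. Its $a$-marginal is $\rho_0$, because $\int\psi_j=0$. This proves the first identity and the last claim.

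Let $\sigma_t$ be the image of $\rho$ under $(a,q)\mapsto a+tq$. By (3) and the definitions,
$$\int e_tv^{a,q}(z)\,d\rho=\int e_tv(z+y)\,d\sigma_t(y),\qquad\hat\sigma_t(\xi)=\hat\rho_0(\xi)\,\hat\psi(t\xi)\,Q(t^2). \tag{10}$$
We choose $Q$ according to two cases.

*Case $K\le M$.* Let $P(U)=\prod_k(1-U/t_k^2)$. Let $Q$ be the product of $P$ and the Taylor polynomial of $1/P$ of degree $M-1$. Then $Q=1+O(U^M)$ and $\deg Q\le2M-1$. Since $t_k\ge1$, the coefficients of $P$ and $1/P$ are dominated in modulus by those of $(1+U)^K$ and $(1-U)^{-K}$. Hence
$$|b_j|\le2^K\binom{K+M-1}{K}\le8^M.$$
As $Q(t_k^2)=0$, (10) gives $\sigma_{t_k}=0$.

*Case $K>M$.* Here $\ell=\log(1/\delta)$, so $e^{-M}\le\delta$. Take $Q=1$. Then $\hat\sigma_t(\xi)=t^{-2M}\hat\Theta_M(\xi)\hat\psi_M(t\xi)$, so $\sigma_t$ is the image of $t^{-2M}\Theta_M\otimes\psi_M$. For $t\ge1$, (9) gives
$$\int|y|\,d|\sigma_t|(y)\le t^{1-2M}\|\Theta_M\|_*\|\psi_M\|\le\delta/8 .$$
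The measure $\sigma_t$ has mass zero and $e_tv$ is $2$-Lipschitz. Hence the integral in (10) is at most $\delta/4$ in modulus. ■

#### 5.4.3 Two indistinguishable problems

**Proposition 5.6** *There is an absolute constant $c>0$ such that, for every method, some admissible problem and answers give $f(x^\circ)-\min f\ge c\,n/M$. The problem can be taken smooth and unconstrained, with $\nabla^2f\succ0$.*

**Proof:** We may use $10$-Lipschitz disciplines. Indeed, the substitution $v\mapsto v(10\,\cdot)/100$ makes them $1$-Lipschitz, leaves $t$ unchanged, and divides gaps and errors by $100$.

Each $v^{a,q}$ with $|q|\le1$ is $3$-Lipschitz. Put
$$p=\frac1Z\int\nabla v^{a,q}(0)\,d\pi_0,\qquad r(x)=7H(x)-\langle p,x\rangle,$$
with $H$ as in the proof of Lemma 5.4. Then $r$ is $10$-Lipschitz. For a probability measure $\pi$, define
$$\mathcal F[\pi](t,z)=\tfrac12e_tr(z)+\tfrac12\int e_tv^{a,q}(z)\,d\pi .$$

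Answer every query $t_k$ with $\mathcal F[\pi_0/Z](t_k,\cdot)$. This fixes $t_1,\dots,t_K$ and the output $x^\circ$. Take $\rho$ from Lemma 5.5, and let $\pi_\pm=(\pi_0\pm\rho)/Z$. These are probability measures, and $\mathcal F[\pi_\pm](t_k,\cdot)$ is within $\delta/8$ of the $k$th answer.

Let $f_0$ and $f_\pm$ be the functions obtained at $t=0$ from $\pi_0/Z$ and $\pi_\pm$. They are convex and coercive, with Hessians at most $(5/w)I$. Also $f_++f_-=2f_0$ and $\nabla f_0(0)=0$. Lemmas 5.4 and 5.5 give
$$|\nabla f_\pm(0)|\ge\frac{c_0}{2Z}\ge\frac{c_0}6 .$$
A gradient step from $0$ with step length $w/5$ shows that $f_\pm(0)-\min f_\pm\ge c_0^2w/360$. On the other hand,
$$f_+(x^\circ)+f_-(x^\circ)=2f_0(x^\circ)\ge2f_0(0)=f_+(0)+f_-(0).$$
Hence $x^\circ$ has a gap of at least $c_0^2w/360$ for one of the two functions, say $f_+$.

It remains to pass to finitely many disciplines. Approximate $\pi_+$, in the Wasserstein-1 distance, by the uniform measure $\pi'$ on a finite list of pairs $(a,q)$ with $|q|\le1$. Choose the list to be symmetric in $q$. The term $\langle q,z\rangle$ in (3) then integrates to zero under both measures. The other terms are Lipschitz in $(a,q)$, uniformly in $z$. Thus we can make $\mathcal F[\pi']$ uniformly as close as we wish to $\mathcal F[\pi_+]$ at $t=0,t_1,\dots,t_K$.

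Take the listed disciplines $v^{a,q}$ and equally many copies of $r$. This problem is smooth and coercive, its Hessian is positive definite, and its averaged master objective is $\mathcal F[\pi']$. For a good enough approximation, it is consistent with all the answers and $x^\circ$ has a gap of at least $c_0^2w/720$. Since $w=\eta n/(\Lambda M)$, the result follows. ■

### 5.5 Summary

**Theorem 5.7** *There are absolute constants $c,C>0$ such that, in the model of Section 5.1, for all $n,K\ge1$, $L,\bar\gamma>0$ and $\delta\in(0,1/e]$,*
$$c\,\frac{L^2}{\bar\gamma}\min\Big\{1,\frac n\ell\Big\}\ \le\ \mathcal E\ \le\ C\,\frac{L^2}{\bar\gamma}\min\Big\{1,\frac n\ell\Big\},\qquad\ell=\min\{K,\log(1/\delta)\}.$$
*The upper bound is attained with penalty parameters fixed in advance in $(\bar\gamma/2,\bar\gamma]$.*

**Proof:** We work in the units of Section 5.1. The lower bound follows from Proposition 5.6, since $M\le2\max\{n,\ell\}$.

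If $\ell<30n$, the answer at $t=1$ is within $1/2+\delta$ of $f$. An approximate minimizer of it has a gap of at most $3$, which suffices.

If $\ell\ge30n$, run the algorithm of Figure 1 with $K'=\lfloor\ell/3\rfloor$ in place of $K$. Then $K'\ge10n$, $K'\ge\ell/4$, and
$$(4e)^{K'}\delta\le(4/e^2)^{K'}\le1/K'.$$
By Proposition 5.2, the gap is at most $233\,n/K'\le932\,n/\ell$. ■

## 6 Conclusion

For convex problems, the limit $\gamma\to\infty$ in IPD supplies no information that an infinite bounded set of penalty parameters lacks. For convex Lipschitz disciplines, we have determined how much of this survives with finitely many parameters and finite precision. The largest penalty parameter can be reduced by more than a constant factor precisely when both $K$ and $\log(1/\delta)$ are large compared with the number of global variables. Otherwise, in the worst case, minimizing the master objective with the largest penalty is optimal among deterministic methods up to a constant factor.

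The algorithm in Figure 1 serves to prove the upper bound. It integrates over all targets and uses weights of exponential size, and we do not propose it for computation. Our lower bound uses many disciplines and a positive error $\delta$. It does not apply to methods that send different data to different disciplines. We do not know whether, for each fixed $N\ge2$, some finite set of penalty parameters determines the reduced objective of every convex problem with $N$ disciplines.

## A A Fourier Estimate

**Proof of Lemma 5.3:** Here $C$ denotes absolute constants. Let $S$ be the polynomial with $S(1)=1$, $S(4)=0$, and $S'$ proportional to $(y-1)^{n+2}(4-y)^{n+2}$. The integral of the latter function over $[1,4]$ exceeds $1$. Hence $|S(y)|\le C^n$ for complex $y$ with $|y|\le19$.

Set $\chi(\xi)=S(|\xi|^2)$ for $1\le|\xi|\le2$, and extend it by $1$ inside and $0$ outside. Define
$$h_0=\chi,\qquad h_j(\xi)=|\xi|^{-2j}\big(\chi(\xi/2)-\chi(\xi)\big),\quad j\ge1 .$$
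These functions are $C^{n+2}$, bounded by $1$, and supported in $|\xi|\le4$. They are constant on the unit ball, and are rational functions of $|\xi|^2$ on each of the shells $1\le|\xi|\le2$ and $2\le|\xi|\le4$.

Let $1\le|\xi|\le4$, let $e$ be a unit vector, and let $\tau$ be complex with $|\tau|\le1/4$. Then $1/4\le|(\xi+\tau e)^2|\le19$. Cauchy's estimate, applied to the formula for $h_j$ on each shell, gives
$$|\partial_e^{\,n+2}h_j|\le4^jC^n\,4^{n+2}(n+2)!\le4^j(Cn)^{n+2}.$$

Let $A_n$ be the volume of the unit ball. Integrating by parts $n+2$ times in the direction $x/|x|$ shows that the inverse transform of $h_j$ satisfies
$$|\check h_j(x)|\le4^jC^nA_n\min\{1,(n/|x|)^{n+2}\}.$$
Since $A_n^2n^n\le(2\pi\exp(1))^n$, we obtain
$$\int(1+|x|/n)\,|\check h_j(x)|\,dx\le4^jC^n .$$

For $j\ge1$, we have the dyadic decomposition
$$|\xi|^{-2j}(1-\chi(\xi))=\sum_{l\ge0}4^{-jl}h_j(\xi/2^l).$$
Replacing $h_j(\xi)$ by $h_j(\xi/2^l)$ does not increase the weighted norm above. The inverse transform of the sum therefore has weighted norm at most $2\cdot4^jC^n$. Rescaling by $\Omega\ge n$ gives both bounds. The functions $\kappa$ and $\kappa_j$ are real because their transforms are real and even. ■

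## References

[1] F. Bach, *On the effectiveness of Richardson extrapolation in data science*, SIAM J. Math. Data Sci. **3** (2021), 1251–1277.

[2] J. Chen, X. Wang, and C. Planiden, *A proximal average for prox-bounded functions*, arXiv:1909.06221, 2019.

[3] A. Colesanti and D. Hug, *Steiner type formulae and weighted measures of singularities for semi-convex functions*, Trans. Amer. Math. Soc. **352** (2000), 3239–3263.

[4] L. Demanet and A. Townsend, *Stable extrapolation of analytic functions*, Found. Comput. Math. **19** (2019), 297–331.

[5] V. DeMiguel and W. Murray, *A local convergence analysis of bilevel decomposition algorithms*, manuscript, 2004; Optim. Eng. **7** (2006), 99–133.

[6] L.C. Evans and R.F. Gariepy, *Measure theory and fine properties of functions*, CRC Press, Boca Raton, 1992.

[7] A.V. Fiacco and G.P. McCormick, *Nonlinear programming: Sequential unconstrained minimization techniques*, Wiley, New York, 1968.

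[8] R.J. Gardner, *Geometric tomography*, 2nd ed., Cambridge University Press, 2006.

[9] N. Hanges and F. Treves, *On the analyticity of solutions of first-order nonlinear PDE*, Trans. Amer. Math. Soc. **331** (1992), 627–638.

[10] B.F. Logan, *The uncertainty principle in reconstructing functions from projections*, Duke Math. J. **42** (1975), 661–706.

[11] Y. Lou, X. Luo, A. Wächter, and E. Wei, *A decomposition framework for nonlinear nonconvex two-stage optimization*, arXiv:2501.11700, 2025.

[12] D.J. Newman and H.S. Shapiro, *Jackson's theorem in higher dimensions*, On Approximation Theory, Birkhäuser, Basel, 1964, 208–219.

[13] S.M. Nikol'skii, *Approximation of functions of several variables and imbedding theorems*, Springer, Berlin, 1975.

[14] R. Pathak and M.J. Wainwright, *FedSplit: An algorithmic framework for fast federated optimization*, Advances in Neural Information Processing Systems **33**, 2020.

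[15] A. Rényi, *On projections of probability distributions*, Acta Math. Acad. Sci. Hungar. **3** (1952), 131–142.

[16] R.T. Rockafellar and R.J-B. Wets, *Scenarios and policy aggregation in optimization under uncertainty*, Math. Oper. Res. **16** (1991), 119–147.

[17] R.T. Rockafellar and R.J-B. Wets, *Variational analysis*, Springer, Berlin, 1998.

[18] K.T. Smith, D.C. Solmon, and S.L. Wagner, *Practical and mathematical aspects of the problem of reconstructing objects from radiographs*, Bull. Amer. Math. Soc. **83** (1977), 1227–1270.

[19] Y. Yu, *Better approximation and faster algorithm using the proximal average*, Advances in Neural Information Processing Systems **26**, 2013.
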